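# Provably Efficient Model Selection for Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online model selection in episodic constrained Markov Decision Processes (CMDPs). A master algorithm is given $M$ black-box learners. One of them has regret and constraint violation at most $\kappa\sqrt n$ after $n$ episodes, and the others may behave arbitrarily. The master does not know which learner this is, nor $\kappa$, nor the Slater constant $\delta$. We give a master with regret $\tilde{\mathcal O}(\kappa^2\sqrt{MK}/\delta)$ over $K$ episodes and zero constraint violation whenever this bound is non-vacuous. A lower bound shows that this guarantee is Pareto optimal up to logarithmic factors, and both bounds extend to every concave regret rate. In particular, Slater's condition is unnecessary when $\kappa$ is known, but adapting to $\kappa$ is impossible without it. We obtain the same regret order when errors may not cancel across episodes, and in non-stationary environments.

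## 1 INTRODUCTION

CMDPs (Altman, 1999) describe an agent that maximizes reward while keeping one or more utilities above given thresholds. Square-root regret and violation are known for tabular and linear CMDPs (Efroni et al., 2020; Ghosh et al., 2022; Zhou, 2026), and for constrained kernelized and contextual bandits (Zhou and Ji, 2022; Slivkins et al., 2024). Each result assumes that the designer has chosen a correct model class. If the class is too small, the constraint can be violated in every episode. If it is too large, the bounds reflect its size rather than the difficulty of the task.

Without constraints, the usual remedy is to run one learner per class and let a master choose among them. Masters that need no advance knowledge of the learners' regret (Pacchiano et al., 2024) use the fact that no learner beats the optimal value on average. Under constraints this fails, because a misspecified learner can earn more than the optimum by violating slightly. Discarding learners that violate does not work either. A correct learner also violates while it explores, by an amount that the master does not know.

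The closest work is the double restart method of Wei et al. (2023), which tunes a variation budget in non-stationary CMDPs. Its master scores an epoch by utility if the constraint was missed, and mainly by reward otherwise. Its inner learner solves a tightened problem, so that surplus utility pays for the master's exploration. We develop this idea into a solution of the general model selection problem under constraints, which to our knowledge was open.

**Table 1:** Regret and violation of master algorithms, without logarithmic factors. The best of the $M$ learners has rate $\kappa\sqrt n$, with $\kappa\ge1$ unknown. ($^*$: for large enough $K$. $^\dagger$: for any algorithm that is as good as Algorithm 1 when one learner is perfect.)

| Algorithm | Setting | Regret | Violation | Uses $\delta$? |
|---|---|---|---|---|
| Pacchiano et al. (2024) | no constraints | $\kappa M\sqrt K+\kappa^2\sqrt{MK}$ | n/a | n/a |
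| Wei et al. (2023) | tuning a variation budget, tabular | $K^{8/9}$ | $0^*$ | yes |
| Wei et al. (2023) | tuning a variation budget, linear | $K^{3/4}$ | $K^{3/4}$ | yes |
| **Algorithm 1** | stationary | $\kappa^2\sqrt{MK}/\delta$ | $0^*$ | no |
| **Algorithm 2** | no cancellations | $\kappa^2\sqrt{MK}/\delta$ | $\kappa^2\sqrt{MK}$ | no |
| **Algorithm 3** | non-stationary | $\kappa^2\sqrt{MK}/\delta$ | $0^*$ | no |
| **Lower bound**$^\dagger$ | stationary | $\min\{K,\kappa^2\sqrt{MK}/\delta\}$ | | |

We make three contributions.

- We give a master for arbitrary black-box CMDP learners with square-root regret and zero violation. It requires no candidate regret bounds, no safe policy and no knowledge of $\delta$.
- We prove a matching lower bound for every concave rate. If $\kappa$ is known, regret and violation $\tilde{\mathcal O}(\kappa\sqrt{MK})$ are achievable even when $\delta=0$. Not knowing $\kappa$ multiplies the regret by $\kappa/\delta$, whereas the factor is $\kappa$ without constraints.
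- We extend the upper bound to criteria without cancellations, which the master cannot observe directly, and to drifting or adversarial environments.

## 2 RELATED WORK

**Model Selection.** Agarwal et al. (2017) combine bandit algorithms through log-barrier mirror descent. Foster et al. (2020) and Dann et al. (2023) add bonuses for rarely chosen learners, a device that we use in Section 8. In stochastic environments, Abbasi-Yadkori et al. (2020) and Cutkosky et al. (2020, 2021) use candidate regret bounds, and Pacchiano et al. (2024) estimate these bounds from data. Our reward index is the optimistic index of Abbasi-Yadkori et al. (2020), with a common credit in place of the known bound. Pareto lower bounds without constraints are due to Lattimore (2015), Marinov and Zimmert (2021) and Zhu and Nowak (2022). We follow their pattern of one easy instance and many perturbations.

**CMDP.** Tightening a constraint to remove violation goes back at least to Mahdavi et al. (2012). Castiglioni et al. (2022) estimate the Slater constant in a preliminary phase. Wei et al. (2023) adapt the bandit-over-bandit method of Cheung et al. (2022) to constraints, and Stradi et al. (2024) use a Lagrangian master to tune a corruption level. Both masters choose among instances of one algorithm, each with a known candidate guarantee. Liu et al. (2026) learn the features of a low-rank CMDP with $\tilde{\mathcal O}(K^{3/4})$ regret and violation, using a method specific to that class. Zhang et al. (2023) use conformal prediction to control violations in Bayesian optimization under a misspecified model.

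## 3 PROBLEM FORMULATION

An agent interacts with an episodic CMDP with $m$ constraints for $K\ge16$ episodes. In episode $k$ it plays a policy $\pi_k$ and observes a trajectory, a reward $r_k\in[0,1]$ and a utility vector $g_k\in[-1,1]^m$. The usual model takes this form after subtracting the thresholds from the episode's total utilities and dividing all totals by the horizon $H$. Given $\pi_k$, the episode is independent of the past, and $(r_k,g_k)$ has mean $(V(\pi_k),W(\pi_k))$. Policies may be mixed at the start of an episode. Define

$$\mathrm{OPT}(\epsilon)=\max\{V(\pi):W_j(\pi)\ge\epsilon\text{ for all }j\},\qquad \mathrm{OPT}=\mathrm{OPT}(0),\qquad \delta=\max_\pi\min_jW_j(\pi).$$

We assume that the maxima are attained and that $\delta\ge0$. Slater's condition is $\delta>0$. The regret and the constraint violation are

$$\mathcal R(k)=\sum_{t\le k}\big(\mathrm{OPT}-V(\pi_t)\big),\qquad \mathcal V(k)=\max_j\Big(-\sum_{t\le k}W_j(\pi_t)\Big)^+ .$$

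**Base learners:** The master has $M\le K$ base learners. A *copy* of a base is started with a tightening $\epsilon$, which means that its thresholds are raised by $\epsilon$. When called, the copy proposes a policy and sees the resulting episode. It sees no other episodes. A *rate* is a continuous, concave, nondecreasing function $U:[0,\infty)\to[0,\infty)$ with $U(0)=0$.

**Definition 1.** A base is *$U$-valid* if, for each $\epsilon\in[0,\delta/2]$, the proposals $\pi_1,\pi_2,\dots$ of a copy with tightening $\epsilon$ satisfy the following with probability at least $1-K^{-3}$. For all $n\le K$ and all $j$,

$$\sum_{s\le n}\big(\mathrm{OPT}(\epsilon)-V(\pi_s)\big)\le U(n),\qquad \sum_{s\le n}\big(\epsilon-W_j(\pi_s)\big)\le U(n).$$

**Assumption 1.** Some base $i^*$ is $U$-valid. The master does not know $i^*$, $U$ or $\delta$.

**Slope:** For $c>0$, let $n_c$ be the least real $n$ with $U(n)\ge c$, and put $\psi(c)=c/n_c$. If there is no such $n$, put $\psi(c)=0$. Thus $\psi(c)$ is the learner's average loss at the moment its total loss reaches $c$. For $U(n)=\kappa\sqrt n$ we have $\psi(c)=\kappa^2/c$. Throughout,

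$$\iota=\ln(2mK^4),\quad J=\lceil\log_2K\rceil,\quad \mathcal J=\{2^{-1},\dots,2^{-J}\},\quad N=MJ,\quad e(c)=\psi(c)+\iota/c .$$

## 4 ALGORITHM FOR STATIONARY CMDPs

Algorithm 1 keeps two features of double restart: feasibility is ranked before reward, and tightening pays for exploration. It changes three things.

First, copies are paused rather than restarted. Restarting a square-root learner every $w$ episodes under an adversarial bandit gives a bound of order $K/\sqrt w+\sqrt{Kw}$, which is at least $K^{3/4}$. Second, the feasibility test, which we call the *gate*, is applied to a copy's lifetime utility plus a credit that is the same for all copies. Third, the tightening is selected together with the base. A slow but correct learner passes the gate if it is tightened enough, and the reward index then favors a small sufficient tightening.

We call a credit sequence *admissible* if $c_k$ is nondecreasing, $c_k/k$ is nonincreasing, and $c_k\ge\max\{2,\sqrt{k\iota/N}\}$ for all $k\le K$.

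**Algorithm 1: Gated Selection**

1. **Input:** admissible credits $c_1,\dots,c_K$. Set $\beta_k=8Nc_k/k$.
2. For each arm $a=(i,\epsilon)\in[M]\times\mathcal J$, start a copy of base $i$ with tightening $\epsilon$. Set $n_a=0$, $R_a=0$ and $G_a=0\in\mathbb R^m$.
3. For $k=1,\dots,K$:
   - Arm $a$ *passes* if $\min_jG_{a,j}+2c_k\ge\beta_kn_a$.
   - If some arm passes, select the passing arm with the largest index $(R_a+2c_k)/n_a$, taken to be $+\infty$ if $n_a=0$.
   - Otherwise, select the arm with the largest $\min_jG_{a,j}$.
   - Play the selected arm's proposal, and add $(1,r_k,g_k)$ to its $(n_a,R_a,G_a)$.

## 5 RESULTS OF STATIONARY CMDPs

**Theorem 1.** *Let Assumption 1 hold with $\delta>0$, and put $\omega_k=\beta_k+e(c_k)$. With probability at least $1-1/K$, Algorithm 1 satisfies the following for all $k\le K$.*

*(a) $\mathcal R(k)\le\frac5\delta\sum_{t\le k}\omega_t$.*

*(b) If $\omega_{k_0}\le\delta/4$ for some $k_0\le K$, then $\mathcal V(k)\le7Nc_{k_0}$ for $k<2k_0$, and $\mathcal V(k)=0$ for $k\ge2k_0$.*

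Take $U(n)=\kappa\sqrt n$ with $\kappa\ge1$, and $c_k=2+\sqrt{k\iota/N}$. Then (a), together with $\mathcal R(k)\le k$, gives

$$\mathcal R(k)=\tilde{\mathcal O}\big(\kappa^2\sqrt{Mk}/\delta\big)\quad\text{for all }k\le K.$$

In (b) we may take $k_0=\tilde{\mathcal O}(M\kappa^4/\delta^2)$, provided $K\ge k_0$. This is also the point at which the regret bound becomes non-vacuous. The violation never exceeds $\tilde{\mathcal O}(M\kappa^2/\delta)$, and it is zero from episode $2k_0$ on.

For a general rate and a constant credit $c$, Theorem 1 with $k_0=\lfloor K/2\rfloor$ gives

$$\mathcal R(K)=\tilde{\mathcal O}\Big(\frac{Mc+K\psi(c)}{\delta}\Big),\qquad \mathcal V(K)=0\ \text{ if }\ 18Nc+K\psi(c)\le\frac{\delta K}4. \tag{1}$$

**Unknown features:** Suppose that a CMDP with one constraint and a fixed initial state is linear in one of $M$ given feature maps, of dimension $d_*$. Theorem 1 of Zhou (2026) applies to any feasible threshold. With probability $1-p$, it bounds both regret and violation, without cancellations, by $\mathcal O\big(d_*^{5/2}H^2\sqrt n\log^2(128d_*HA(n+1)/p)\big)$ for all $n$, where $A$ is the number of actions. In our units, $\kappa=\tilde{\mathcal O}(d_*^{5/2}H)$. Algorithm 1 therefore has regret $\tilde{\mathcal O}(d_*^5H^2\sqrt{MK}/\delta)$ and eventually zero violation, whatever the dimensions of the other maps.

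We now prove Theorem 1, using the elementary Lemmas 1–3 of Appendix B. The run of each copy is a prefix of a stand-alone run. By Lemma 1 and $\sqrt{2n\iota}\le c+\iota n/c$, we have $U(n)+\sqrt{2n\iota}\le2c+e(c)n$ for every $c>0$.

Definition 1 and Lemma 3 then give an event of probability at least $1-(2J+1)K^{-3}\ge1-1/K$ on which two statements hold. First, every arm $a=(i^*,\epsilon)$ with $\epsilon\le\delta/2$ satisfies, at all times and for all $c>0$,

$$R_a+2c\ge n_a\big(\mathrm{OPT}(\epsilon)-e(c)\big),\qquad \min_jG_{a,j}+2c\ge n_a\big(\epsilon-e(c)\big). \tag{2}$$

Second, since $\sqrt{2k\iota}\le Nc_k$, for all $k$ and $j$,

$$\sum_{t\le k}V(\pi_t)\ge\sum_{t\le k}r_t-Nc_k,\qquad \sum_{t\le k}W_j(\pi_t)\ge\sum_{t\le k}g_{t,j}-Nc_k. \tag{3}$$

We work on this event. The sequences $\beta_t$, $e(c_t)$ and $\omega_t$ are nonincreasing.

Suppose $\omega_t\le\delta/4$. Since $\omega_t\ge1/K$, the grid contains some $\epsilon_t\in[\omega_t,2\omega_t]$, and $\epsilon_t\le\delta/2$. By (2) and Lemma 2(a),

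$$\text{arm }(i^*,\epsilon_t)\text{ passes in episode }t\text{, with index at least }\mathrm{OPT}-e(c_t)-2\omega_t/\delta. \tag{4}$$

### 5.1 Regret

Put $\theta_t=\mathrm{OPT}-e(c_t)-4\omega_t/\delta$, which is nondecreasing and at most $1$. Just before episode $t$, the selected arm satisfies $R_a+2c_t\ge n_a\theta_t$. This follows from (4) if $\omega_t\le\delta/4$, and from $\theta_t<0$ otherwise.

Fix $k$, and let $S_a$ be the set of episodes up to $k$ in which $a$ is selected. Apply the last inequality at the final episode of $S_a$. By monotonicity of $\theta_t$ and $c_t$, after episode $k$ we have

$$R_a\ge\sum_{t\in S_a}\theta_t-2c_k-1 .$$

Summing over the arms and using (3),

$$\mathcal R(k)\le\sum_{t\le k}\Big(e(c_t)+\frac{4\omega_t}{\delta}\Big)+4Nc_k .$$

Since $4Nc_k\le k\beta_k\le\sum_{t\le k}\beta_t$ and $\delta\le1$, part (a) follows.

### 5.2 Constraint Violation

By (2) with $c=c_{k_0}$, the arm $(i^*,\epsilon_{k_0})$ has $\min_jG_{a,j}\ge-2c_{k_0}$ at all times. A selected arm either passes or has at least this much utility. Hence, after episode $k$, every arm satisfies

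$$\min_jG_{a,j}\ge-2\max\{c_k,c_{k_0}\}-1. \tag{5}$$

If $k<2k_0$, admissibility gives $c_k\le2c_{k_0}$. Then (3) and (5) yield $\mathcal V(k)\le N(4c_{k_0}+1)+2Nc_{k_0}\le7Nc_{k_0}$.

Now let $k\ge2k_0$. By (4), some arm passes in every episode $t\ge k_0$. So an arm last selected at a time $t\in[k_0,k]$ passed at that time, and it now satisfies

$$\min_jG_{a,j}\ge\beta_t(n_a-1)-2c_t-1\ge\beta_kn_a-3c_k .$$

Here we used $\beta_k\le\beta_t\le1$ and $c_k\ge2$. The other arms account for fewer than $k_0\le k/2$ episodes, and by (5) each has $\min_jG_{a,j}\ge-3c_k$. Therefore

$$\sum_{t\le k}g_{t,j}\ge\beta_kk/2-3Nc_k=Nc_k\quad\text{for all }j,$$

and (3) gives $\mathcal V(k)=0$. ∎

The last display shows that the realized utilities also meet the constraints, as a knapsack budget requires.

## 6 THE PRICE OF AN UNKNOWN RATE

The credit $c$ in (1) trades performance on easy instances against performance on hard ones. The next theorem shows that no algorithm has a substantially better trade-off. This holds even if the algorithm knows $\delta$, ignores the base learners, and is allowed a positive violation.

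**Theorem 2.** *Let $M\ge2$, $\delta\in[0,1]$ and $\sqrt{MK}\le C\le K/16$. Let $U$ be a rate with*

$$\bar\psi:=\psi(11000\,\iota C/M)\ge16C/K .$$

*There are $M$ base learners and one-state CMDPs $\mathcal M_0,\dots,\mathcal M_Q$, each with $H=m=1$ and Slater constant $\delta$, with the following properties.*

*(a) In $\mathcal M_0$ some base is valid with rate $0$. In every other $\mathcal M_x$ some base is $U$-valid.*

*(b) Every algorithm with $\mathbb E_0\mathcal V(K)\le C$ and $\delta\,\mathbb E_0\mathcal R(K)\le C$ satisfies, for some $x\ge1$,*

$$\mathbb E_x\mathcal R(K)\ge\frac K{12}\min\Big\{1,\frac{\bar\psi}{\delta}\Big\}.$$

The proof is in Appendix C. In $\mathcal M_0$, all rewarding actions are slightly infeasible, so the algorithm must often play a safe action with no reward. In $\mathcal M_x$, one of many rewarding actions is feasible. The allowance $C$ is too small to find it, so the algorithm keeps playing the safe action.

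With $C=\tilde\Theta(Mc)$, Theorem 2 matches (1) up to logarithmic factors, one of which appears inside $\psi$. The hypothesis on $\bar\psi$ says that the second term of (1) dominates.

For $U(n)=\kappa\sqrt n$, the hypothesis holds when $C\le\kappa\sqrt{MK/\iota}/420$. The lower bound is then $\tilde\Omega(\min\{K,\kappa^2MK/(\delta C)\})$, and $C=\tilde\Theta(\sqrt{MK})$ gives the entry in Table 1.

The case $\delta=0$ is an impossibility result. Let $\kappa\ge420\sqrt\iota$ and $M\le K/256$. To keep the regret below $K/12$ for coefficient $\kappa$, an algorithm must accept violation $\tilde\Omega(\min\{K,\kappa\sqrt{MK}\})$ even when one base is perfect.

**Remark 1.** This cost comes from not knowing $U$. Suppose $U$ is known, and put $\bar U(n)=U(n)+\sqrt{2n\iota}$. Run one untightened copy per base, with gate $\min_jG_{a,j}\ge-\bar U(n_a)$ and index $(R_a+\bar U(n_a))/n_a$. With high probability the valid copy always passes with index at least $\mathrm{OPT}$. Looking at each copy's last selection and using concavity bounds both regret and violation by $M\bar U(K/M)+M+\sqrt{2K\iota}$. For $U(n)=\kappa\sqrt n$ this is $\tilde{\mathcal O}(\kappa\sqrt{MK})$, even if $\delta=0$.

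## 7 WITHOUT CANCELLATIONS

Let $\phi_\epsilon(y)=\max_j(\epsilon-y_j)^+$. The strong criteria count each episode's shortfall separately:

$$\mathcal R^+=\sum_{k\le K}\big(\mathrm{OPT}-V(\pi_k)\big)^+,\qquad \mathcal V^+=\sum_{k\le K}\phi_0(W(\pi_k)).$$

A base is *strongly $U$-valid* if Definition 1 holds with its second inequality replaced by $\sum_{s\le n}\phi_\epsilon(W(\pi_s))\le U(n)$.

A bad learner can now hide its violation by alternating between unsafe and overly safe policies. Repeating every proposal $w$ times would expose it, but leads to the bound $K/\sqrt w+\sqrt{Kw}$ again. We instead repeat each proposal a random number of times, following randomized multilevel Monte Carlo (Rhee and Glynn, 2015; Blanchet and Glynn, 2015). Fix an integer $L\ge0$ with $2^L\le K^2$, and set

$$\Lambda=1+L/2,\qquad c=15\iota^{3/2}2^{L/2},\qquad \xi=17\Lambda\sqrt\iota\,2^{-L/2}.$$

**Audit:** To audit a proposal $\pi$ of a copy with tightening $\epsilon$, draw $\ell\in\{0,\dots,L\}$ independently with $\mathbb P(\ell\ge l)=2^{-l}$. Play $\pi$ for $2^\ell$ episodes, and show only the first one to the copy. Let $\Phi_l$ be $\phi_\epsilon$ applied to the average of the first $2^l$ utility vectors. Let $D_l$ be $\Phi_l-\Phi_{l-1}$, clipped to $[-4\sqrt{\iota/2^l},\,4\sqrt{\iota/2^l}]$. Return the first reward $r$ and

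$$Y=\Phi_0+\sum_{l=1}^{\ell}2^lD_l .$$

**Algorithm 2: Audited Selection** (stopped after $K$ episodes)

1. *Phase 1.* Go through the $\epsilon\in\mathcal J$ with $\epsilon\ge17\xi$ in decreasing order, and for each one go through the bases.
   - Start a fresh copy with tightening $\epsilon$, and audit up to $\lceil16c/\epsilon\rceil$ of its proposals. Discard it as soon as its total $Y$ exceeds $3c$.
   - When a copy finishes without being discarded, set $\sigma=\epsilon/4$ and end the phase. If none does, set $\sigma=0$.
2. *Phase 2.* Start one untightened copy of each base. Let $n_i$ count its audits, and let $S_i$ be the sum of its scores $\sigma r-Y$. Always audit a copy maximizing $(S_i+3c)/n_i$, taken to be $+\infty$ if $n_i=0$.

**Theorem 3.** *Suppose some base is strongly $U$-valid, and put $\omega=\psi(c)+\xi$. Algorithm 2 satisfies*

$$\mathbb E\mathcal R^+\le\Lambda\,\frac{217Mc+68\omega K}{\delta},\qquad \mathbb E\mathcal V^+\le\Lambda\,(17Nc+4\omega K).$$

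*For $U(n)=\kappa\sqrt n$ with $\kappa\ge1$ and $L=\lceil\log_2(K/M)\rceil$, these bounds are $\tilde{\mathcal O}(\kappa^2\sqrt{MK}/\delta)$ and $\tilde{\mathcal O}(\kappa^2\sqrt{MK})$.*

Phase 1 finds $\delta$ within a constant factor whenever the regret bound is non-vacuous. With that weight on the reward, violating can no longer raise the mean score of Phase 2 above that of the optimal policy. The details are in Appendix D.

## 8 NON-STATIONARY CMDPs

We now let an adversary who sees the past choose the CMDP of episode $k$, with mean functions $V_k$ and $W_k$. The adversary also fixes a benchmark $v_k\in[0,1]$ before the master acts. Regret is $\mathcal R(K)=\sum_k(v_k-V_k(\pi_k))$, and violation is defined through $W_k(\pi_k)$.

**Definition 2.** A base is *$(U,\delta)$-valid under weights*, for $\delta\in(0,1]$, if the following holds for each $\epsilon\in[0,\delta/2]$. Suppose a copy with tightening $\epsilon$ is called in adaptively chosen episodes $k_1<k_2<\cdots$ and is told a weight $w_s\in[1/2,1]$ at each call. Then with probability at least $1-K^{-3}$, for all $n$ and $j$,

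$$\sum_{s\le n}w_s\Big(v_{k_s}-\frac\epsilon\delta-V_{k_s}(\pi_{k_s})\Big)\le U(n),\qquad\sum_{s\le n}\big(\epsilon-W_{k_s,j}(\pi_{k_s})\big)\le U(n).$$

Two standard kinds of guarantee imply the first inequality.

- Let $v_k$ be the optimal value of episode $k$, and suppose every episode has Slater constant at least $\delta$. A base whose strong dynamic regret on its own episodes is at most $U$ can ignore the weights, by Lemma 2(a).
- Let only the rewards vary, with $v_k=V_k(\pi^*)$ for a fixed feasible $\pi^*$. A base with regret $U$ against adaptive rewards is fed its rewards multiplied by $w_s$. Its comparator is the mixture of $\pi^*$ with the Slater policy.

Put $P=\lceil\log_2(NK)\rceil+1$ and $\mu=1/(NK)$. For positive vectors, let $\mathcal B(u,q)=8c\sum_a\big(\frac{u(a)}{q(a)}-1-\ln\frac{u(a)}{q(a)}\big)$.

**Algorithm 3: Gated Mirror Descent**

1. **Input:** a credit $c\ge\max\{2,\sqrt{K\iota/N}\}$. Set $\beta=4NPc/K$.
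2. Give each arm $a\in[M]\times\mathcal J$ copies numbered $0,\dots,P-1$. All arms start open, and $q_1$ is uniform.
3. For $k=1,\dots,K$, playing arbitrarily if no arm is open:
   - Set $l_k(a)=\lceil\log_2(1/q_k(a))\rceil$. Set $b_k(a)=2c\,2^{l_k(a)}$ if arm $a$ has not had this value of $l$ before, and $b_k(a)=0$ otherwise.
   - Draw an open arm $a_k$ with probability proportional to $q_k$. Call its copy $l_k(a_k)$ with weight $2^{-l_k(a_k)}/q_k(a_k)$.
   - Update the arm's totals $n_a$ and $G_a$, taken over all its copies. Close it for good if $\min_jG_{a,j}+2Pc<\beta n_a$.
   - Set $y_k(a)=(1-r_k)\mathbb 1\{a=a_k\}/q_k(a)$ and $z_k=y_k-b_k$.
   - Let $q_{k+1}$ minimize $\langle q,z_k\rangle+\mathcal B(q,q_k)$ over distributions with $q\ge\mu$ everywhere and $q=\mu$ on closed arms.

**Theorem 4.** *Suppose some base is $(U,\delta)$-valid under weights, and put $\omega=\beta+e(c)$. Algorithm 3 satisfies*

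$$\mathbb E\mathcal R(K)\le\frac{6\omega K}{\delta}=\tilde{\mathcal O}\Big(\frac{Mc+K\psi(c)}{\delta}\Big).$$

*If $\omega\le\delta/4$, then also $\mathcal V(K)=0$ with probability at least $1-1/K$.*

The gate uses only observed utilities, so it works as before. The bonus $b_k$ gives each copy its credit once, in importance-weighted units. The proof is in Appendix E.

The bases in Theorem 2 are strongly valid and valid under weights. The lower bound therefore applies to the regret in Theorems 3 and 4 as well.

## 9 CONCLUSION

We have determined the cost of model selection under constraints up to logarithmic factors. A gate with a common credit, applied to tightened copies of the learners, gives zero violation and Pareto optimal regret without knowledge of the rate or the Slater constant. Without a Slater margin, such adaptation is impossible. We have not shown that the factor $\kappa^2$ in the strong violation bound of Theorem 3 is necessary. It also remains open whether Theorem 4 holds without the weights in Definition 2.

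## A NOTATION TABLE

| Notation | Meaning |
|---|---|
| $K$, $M$, $m$ | numbers of episodes, bases and constraints |
| $V(\pi)$, $W(\pi)$ | mean reward and mean utility vector of $\pi$ |
| $\delta$, $\epsilon$ | Slater constant and tightening |
| $\mathcal J$, $N$ | grid of tightenings and number of arms |
| $U$, $\psi(c)$ | rate of the valid base and its slope at credit $c$ |
| $\iota$, $e(c)$ | $\ln(2mK^4)$ and $\psi(c)+\iota/c$ |
| $\beta$ | utility surplus per episode required by the gate |
| $\phi_\epsilon(y)$ | largest shortfall of a coordinate of $y$ below $\epsilon$ |

## B AUXILIARY LEMMAS

**Lemma 1.** *The function $\psi$ is nonincreasing, and $\min\{c,\psi(c)n\}\le U(n)\le\max\{c,\psi(c)n\}$ for all $n\ge0$.*

*Proof.* If $U<c$ everywhere, the inequalities are immediate. Otherwise $U(n_c)=c$. By concavity, $U(n)/n$ is nonincreasing. Thus $\psi(c)n\le U(n)\le c$ for $n\le n_c$, and $c\le U(n)\le\psi(c)n$ for $n\ge n_c$. Finally, $\psi(c)=U(n_c)/n_c$ and $n_c$ is nondecreasing in $c$. ∎

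**Lemma 2.** *(a) If $\delta>0$ and $0\le\epsilon\le\delta$, then $\mathrm{OPT}(\epsilon)\ge\mathrm{OPT}-\epsilon/\delta$. (b) Every policy satisfies $\delta\,(V(\pi)-\mathrm{OPT})\le\phi_0(W(\pi))$.*

*Proof.* Let $\pi^\circ$ attain $\delta$. For (a), mix an optimal policy with $\pi^\circ$, giving $\pi^\circ$ weight $\epsilon/\delta$.

For (b), we may assume $\delta>0$. Put $u=\phi_0(W(\pi))$. The mixture of $\pi$ and $\pi^\circ$ with weights $\delta/(\delta+u)$ and $u/(\delta+u)$ is feasible. Hence $\delta V(\pi)\le(\delta+u)\mathrm{OPT}\le\delta\,\mathrm{OPT}+u$. ∎

**Lemma 3.** *Consider a subsequence of episodes, each selected before its outcome is drawn, and fix a direction (above or below). With probability at least $1-K^{-3}$, the following holds for all $n\le K$. The sum of the first $n$ rewards, and that of each utility coordinate, deviates in that direction from the sum of its conditional means by at most $\sqrt{2n\iota}$.*

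*Proof.* Each increment lies in an interval of length $2$. By the Azuma–Hoeffding inequality, each of the $(m+1)K$ statements fails with probability at most $\exp(-\iota)$. ∎

## C PROOF OF THEOREM 2

**Instances.** Set

$$\Delta=\max\Big\{\frac{8C}K,\ \frac{\min\{\delta,\bar\psi\}}2\Big\},\qquad D=\Big\lceil\frac{576\,C\Delta}M\Big\rceil,\qquad Q=(M-1)D .$$

The hypotheses give $\Delta\le1/2$, $2\Delta\le\bar\psi$ and $C\Delta/M\ge8$. Hence $D\le577C\Delta/M$ and $Q\ge288C\Delta$.

Rewards are deterministic, and utilities take the values $\pm1$. In $\mathcal M_0$ the actions are as follows.

| Action | Reward | Mean utility |
|---|---|---|
| safe | $0$ | $\delta$ |
| default | $1$ | $-\Delta$ |
| decoys $1,\dots,Q$ | $1$ | $-2\Delta$ |

In $\mathcal M_x$, decoy $x$ has mean utility $0$ and everything else is unchanged. All instances have Slater constant $\delta$. The optimal value is $\delta/(\delta+\Delta)$ in $\mathcal M_0$. In $\mathcal M_x$ we have $\mathrm{OPT}(\epsilon)=1-\epsilon/\delta$, where $0/0$ is read as $0$.

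**Part (a).** Base 1 always plays the optimal tightened policy of $\mathcal M_0$, so it has rate $0$ there.

Each other base owns one block of $D$ decoys and tries them in turn. A trial lasts $n_0=\lceil8\iota/\Delta^2\rceil$ episodes. In each of them the base plays the safe action with probability $\epsilon/\delta\le1/2$, and the current decoy otherwise. It keeps the first trial policy whose average utility is at least $\epsilon-\Delta/2$, or the last one if there is none.

Consider $\mathcal M_x$ and the base that owns $x$. All its policies have reward $\mathrm{OPT}(\epsilon)$. The mean utility is $\epsilon$ in the trial of $x$, and lies in $[\epsilon-2\Delta,\epsilon-\Delta]$ in every other trial. By Hoeffding's inequality, each trial is misjudged with probability at most $\exp(-n_0\Delta^2/8)\le\exp(-\iota)$.

At most $K$ trials occur. So with probability at least $1-K^{-3}$, the utility shortfall after $n$ episodes is at most $2\Delta\min\{n,Dn_0\}$. Now $2\Delta\le\bar\psi$ and

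$$2\Delta Dn_0\le18\iota D/\Delta\le11000\,\iota C/M.$$

By Lemma 1, the shortfall is at most $U(n)$.

**Part (b).** Let $T_s$ and $T_d$ be the sums over episodes of the probabilities that $\pi_k$ gives to the safe action and to the decoys. In $\mathcal M_0$ we have $\mathcal R(K)=T_s-K\Delta/(\delta+\Delta)$, and

$$\mathcal V(K)\ge-\sum_kW(\pi_k)=\Delta K+\Delta T_d-(\delta+\Delta)T_s=\Delta T_d-(\delta+\Delta)\mathcal R(K). \tag{6}$$

If $\Delta\le\delta$, then $(\delta+\Delta)\mathbb E_0\mathcal R(K)\le2C$. If $\Delta>\delta$, then $\Delta=8C/K$, and $(\delta+\Delta)\mathcal R(K)\le\delta K\le8C$. In both cases (6) gives $\Delta\,\mathbb E_0T_d\le9C$.

Some decoy $x$ is therefore played at most $9C/(\Delta Q)$ times in expectation under $\mathcal M_0$. The KL divergence from a $\pm1$ variable of mean $-2\Delta$ to one of mean $0$ is at most their $\chi^2$ divergence, which is $4\Delta^2$. By the chain rule,

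$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_x)\le36C\Delta/Q\le1/8 .$$

By Pinsker's inequality, the total variation distance is at most $1/4$.

Let $E=\{(\delta+\Delta)T_s\ge\Delta K/2\}$. Outside $E$, (6) gives $\mathcal V(K)>\Delta K/2\ge4C$ in $\mathcal M_0$. Markov's inequality yields $\mathbb P_0(E)\ge3/4$, and so $\mathbb P_x(E)\ge1/2$. In $\mathcal M_x$ we have $\mathcal R(K)=T_s\ge0$. Using $\Delta\ge\min\{\delta,\bar\psi\}/2$ and $\Delta>0$,

$$\mathbb E_x\mathcal R(K)\ge\frac K4\cdot\frac{\Delta}{\delta+\Delta}\ge\frac K{12}\min\Big\{1,\frac{\bar\psi}\delta\Big\}.\qquad∎$$

## D PROOF OF THEOREM 3

**Lemma 4.** *Fix a copy with tightening $\epsilon\in[0,1/2]$, and a number $\sigma\in[0,1]$ determined before the copy starts. Let $Z_s=\sigma r_s-Y_s$ come from its $s$th audit. With probability at least $1-K^{-4}$, for all $n$,*

$$\Big|\sum_{s\le n}\big(Z_s-\sigma V(\pi_s)+\phi_\epsilon(W(\pi_s))\big)\Big|\le c+\xi n .$$

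*Proof.* Condition on the past and on the proposal $\pi$, and write $\phi=\phi_\epsilon(W(\pi))$. Imagine that all $2^L$ episodes are drawn, independently of $\ell$. Then $\mathbb EY=\mathbb E[\Phi_0+\sum_{l=1}^LD_l]$.

The map $\phi_\epsilon$ is 1-Lipschitz in the maximum norm. By Hoeffding's inequality, with probability at least $1-(L+1)K^{-4}$ we have $|\Phi_l-\phi|\le\sqrt{2\iota/2^l}$ for all $l$. On this event no clipping occurs, and the sum telescopes to $\Phi_L$. Off this event, the sum differs from $\phi$ by at most $2(L+1)$. Since $2^L\le K^2$,

$$|\mathbb EY-\phi|\le\sqrt{2\iota/2^L}+2(L+1)^2K^{-4}\le2\sqrt{\iota/2^L}. \tag{7}$$

Next, $|Y|\le4\sqrt\iota\sum_{l=0}^\ell2^{l/2}\le14\sqrt{\iota2^\ell}$, so $|Z|\le15\sqrt{\iota2^\ell}$. Also $\mathbb E2^\ell=\Lambda$. Thus $|Z|\le b:=15\sqrt{\iota2^L}$ and $\mathbb EZ^2\le225\iota\Lambda$.

The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ gives

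$$\mathbb E\exp\big(\pm(Z-\mathbb EZ)/b\big)\le\exp(225\iota\Lambda/b^2).$$

Apply Ville's inequality to the two resulting supermartingales. With probability at least $1-2\exp(-\iota)\ge1-K^{-4}$, every centered partial sum has absolute value at most

$$b\iota+225\iota\Lambda n/b=c+15\Lambda n\sqrt{\iota/2^L}.$$

Adding the bias (7) proves the lemma. ∎

**From episodes to audits.** Extend the run to $K$ complete audits. These cover the first $K$ episodes, and both strong losses are nonnegative. The length of an audit has mean $\Lambda$ and is independent of its proposal. So each expected strong criterion is at most $\Lambda$ times the expected sum of that loss over the $K$ proposals.

We bound these sums on the event that Lemma 4 holds for all copies (with $\sigma=0$ in Phase 1) and that strong validity holds for all copies of the valid base with $\epsilon\le\delta/2$. This event fails with probability at most $(N+M)K^{-4}+(J+1)K^{-3}\le1/K$. Its failure adds at most $1$ to each expected sum.

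**Phase 1.** A copy with tightening $\epsilon$ has $n\le17c/\epsilon$ audits, so $\xi n\le c$. Its total $Y$ is therefore within $2c$ of its total $\phi_\epsilon$. This has three consequences.

1. Before its last audit, a copy has total $\phi_\epsilon$ at most $5c$. Since $\phi_0\le\phi_\epsilon$ and $\phi_0\le1$, the phase contributes at most $6Nc$ to the strong violation.
2. A copy that finishes without being discarded has average $\phi_\epsilon$ at most $5\epsilon/16$. One of its proposals then has $\min_jW_j\ge\epsilon/2$. Hence $\sigma\le\delta/2$ in all cases.
3. Suppose $\delta\ge68\omega$. The power of two $\epsilon^\circ\in(\delta/4,\delta/2]$ exceeds $17\omega\ge17\xi\ge1/K$, so it is on the list of Phase 1. At this level, Lemma 1 gives $U(n)\le c$ for all $n\le17c/\epsilon^\circ$, so the valid base is not discarded. Phase 1 therefore uses at most $34Mc/\epsilon^\circ\le136Mc/\delta$ audits. If Phase 2 is reached, then $\sigma\ge\delta/16$.

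**Phase 2.** Let $\Gamma(\pi)=\sigma(\mathrm{OPT}-V(\pi))+\phi_0(W(\pi))$. By Lemma 2(b) and $\sigma\le\delta/2$,

$$\Gamma(\pi)\ge\sigma\big(\mathrm{OPT}-V(\pi)\big)^++\tfrac12\phi_0(W(\pi)). \tag{8}$$

After $n$ audits, the valid copy has total $\Gamma$ at most $2U(n)\le2c+2\psi(c)n$. By Lemma 4, its index is always at least $\sigma\,\mathrm{OPT}-2\psi(c)-\xi$.

Every copy had at least this index just before its last audit. By Lemma 4 again, its total $\Gamma$ at that moment was at most $4c+2\omega n_i$. The last audit adds at most $2\le c$. The total $\Gamma$ of the phase is thus at most $5Mc+2\omega K$.

**Combining the phases.** By (8), the strong violation of the proposals is at most $6Nc+10Mc+4\omega K$. If $\delta\ge68\omega$, their strong regret is at most

$$\frac{136Mc}\delta+\frac{16(5Mc+2\omega K)}\delta=\frac{216Mc+32\omega K}\delta .$$

Otherwise it is at most $K\le68\omega K/\delta$. Adding $1$ and multiplying by $\Lambda$ proves the theorem. ∎

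## E PROOF OF THEOREM 4

If $\omega>\delta/4$, the regret bound exceeds $K$ and there is nothing to prove. Otherwise choose $\epsilon\in\mathcal J\cap[\omega,2\omega]$, and let $a^*$ be the valid base with this tightening.

Let $\mathcal E$ be the event that, at all times, each of the $P$ copies of $a^*$ satisfies two conditions:

- the first inequality of Definition 2;
- realized utility at least $n(\epsilon-e(c))-2c$ in every coordinate after $n$ calls.

As in the derivation of (2), $\mathbb P(\mathcal E)\ge1-2PK^{-3}$. Summing the second condition over the copies shows that $a^*$ stays open as long as these conditions hold.

### E.1 Regret

Let $\tau$ be the first episode at whose end one of these conditions fails, or $K$ if there is none. The event $\{k\le\tau\}$ is determined before episode $k$, and $a^*$ is open in every episode $k\le\tau$. Put $\alpha=1-1/K$, and define the distribution $u(a)=\alpha\mathbb 1\{a=a^*\}+\mu$.

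**Step 1: mirror descent.** We have $1\le2^{l_k(a)}q_k(a)<2$. Hence the weights lie in $(1/2,1]$, and $q_k(a)b_k(a)\le4c$. Thus $x_a:=q_k(a)z_k(a)/(8c)\ge-1/2$. Maximizing coordinate by coordinate,

$$\max_{q>0}\big\{\langle q_k-q,z_k\rangle-\mathcal B(q,q_k)\big\}=8c\sum_a\big(x_a-\ln(1+x_a)\big)\le\frac1{8c}\sum_aq_k(a)^2z_k(a)^2 . \tag{9}$$

For $k<\tau$, the point $u$ is feasible in the update that defines $q_{k+1}$. First-order optimality gives

$$\langle q_{k+1}-u,z_k\rangle\le\mathcal B(u,q_k)-\mathcal B(u,q_{k+1})-\mathcal B(q_{k+1},q_k).$$

Add (9) with $q=q_{k+1}$ for each $k<\tau$, and use (9) with $q=u$ for $k=\tau$. The sum telescopes to

$$\sum_{k\le\tau}\langle q_k-u,z_k\rangle\le\mathcal B(u,q_1)+\frac1{8c}\sum_{k\le\tau}\sum_aq_k(a)^2z_k(a)^2 .$$

Here $\mathcal B(u,q_1)\le8cN\ln K\le8NPc$. At most $NP$ bonuses are nonzero. So the double sum is at most $K+16c^2NP$, and $\sum_k\langle q_k,b_k\rangle\le4NPc$. Since $\langle q_k,y_k\rangle=1-r_k$,

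$$\sum_{k\le\tau}(1-r_k)\le14NPc+\frac K{8c}+\alpha\sum_{k\le\tau}z_k(a^*)+\mu\sum_{k\le\tau}\sum_ay_k(a). \tag{10}$$

The open arms have total mass at least $\alpha$, so each is drawn with probability at most $q_k(a)/\alpha$. The last term of (10) thus has expectation at most $\mu NK/\alpha\le2$.

**Step 2: the valid arm.** Write $I_k=\mathbb 1\{a_k=a^*\}$, $l_k=l_k(a^*)$, $w_k=2^{-l_k}/q_k(a^*)$ and $v_k'=v_k-\epsilon/\delta$. Given the past, $a_k$ and $\pi_k$, the mean of $y_k(a^*)$ is

$$\frac{I_k(1-v_k')}{q_k(a^*)}+I_k\,2^{l_k}w_k\big(v_k'-V_k(\pi_k)\big).$$

Given the past, the first term has mean at most $(1-v_k')/\alpha$.

Group the second terms by copy, and let copy $l$ have $n_l$ calls up to time $\tau$. Only episode $\tau$ can break its guarantee, and by at most $1$. By Lemma 1, its weighted regret is at most $U(n_l)+1\le2c+\psi(c)n_l$. A copy that has been called has received its bonus. So the second terms sum to at most

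$$\sum_{l:\,n_l>0}2^l\big(2c+\psi(c)n_l\big)\le\sum_{k\le\tau}b_k(a^*)+\psi(c)\sum_{k\le\tau}I_k2^{l_k}.$$

The conditional mean of $I_k2^{l_k}$ is at most $2/\alpha$. The bonuses cancel against those in $z_k$, and we get

$$\alpha\,\mathbb E\sum_{k\le\tau}z_k(a^*)\le\mathbb E\sum_{k\le\tau}(1-v_k')+2\psi(c)K .$$

**Step 3: combining.** Substituting into (10),

$$\mathbb E\sum_{k\le\tau}\big(v_k'-V_k(\pi_k)\big)\le14NPc+\frac K{8c}+2\psi(c)K+2 .$$

Replacing $v_k'$ by $v_k$ adds at most $2\omega K/\delta$. The episodes after $\tau$ add at most $2PK^{-2}\le1$ in expectation. Therefore

$$\mathbb E\mathcal R(K)\le4\beta K+2e(c)K+\frac{2\omega K}\delta\le\frac{6\omega K}\delta .$$

### E.2 Constraint Violation

On $\mathcal E$, the arm $a^*$ is never closed, so all $K$ episodes are played by open arms. Each arm was open just before its last selection. Since $\beta\le1$, it ends with $\min_jG_{a,j}\ge\beta n_a-2Pc-2$. Summing over the arms,

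$$\sum_{k\le K}g_{k,j}\ge4NPc-N(2Pc+2)\ge Nc\ge\sqrt{2K\iota}\quad\text{for all }j .$$

Lemma 3, applied to all episodes, now gives $\mathcal V(K)=0$ with probability at least $1-(2P+1)K^{-3}\ge1-1/K$. ∎
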